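# Strictly positive definite kernels diagonal in generic sphero-conal harmonics: The algebraic approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize strict positive definiteness on $\mathbb S^{d-1}$, $d\ge3$, for kernels that are diagonal in a basis of sphero-conal harmonics whose $d-2$ moduli are algebraically independent. Such a kernel, with nonnegative coefficients, is strictly positive definite if and only if each of the $2^d$ parity classes carries infinitely many positive coefficients. Under the same assumption, any $4dr+1$ harmonics from each class, of degrees at least $C_dr^2$, suffice to interpolate at any $r$ points. For the same moduli we obtain the characterization on real projective spaces, and a sufficient condition on complex and quaternionic ones.

## 1 Introduction

For isotropic kernels, strict positive definiteness is completely understood. On spheres of dimension at least two, the expansion must involve infinitely many even and infinitely many odd degrees, by a theorem of Chen, Menegatto and Sun [4]. Barbosa and Menegatto [1] settled the other compact two-point homogeneous spaces.

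Kernels that are merely diagonal in a Laplace eigenbasis were considered by Narcowich [14], and their strict positive definiteness is studied in [3, 7, 8, 11]. Guella and Jäger [7] show that it depends only on the set $\mathcal F$ of positive coefficients, and they set out to describe the admissible sets. Their sufficient condition asks $\mathcal F$ to contain asymptotically all of infinitely many eigenspaces. For the polar basis on $\mathbb S^{d-1}$ it allows $o(k^{(d-2)/2})$ omissions among the roughly $k^{d-2}$ harmonics of degree $k$.

Polar coordinates are a degenerate limit of the sphero-conal coordinates. These depend on $d-2$ moduli and give, for $d=3$, the classical Lamé harmonics. We determine all admissible sets $\mathcal F$ when the moduli are algebraically independent. This covers almost every sphero-conal basis, and on $\mathbb S^2$ all but countably many moduli. In particular, one harmonic in each of an arbitrarily sparse sequence of degrees can be enough.

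We also prove a finite version, uniform in the nodes and in the choice of harmonics. The number of harmonics it needs is linear in the number of nodes. Some restriction on the moduli is necessary (Example 2.4), and our results do not cover the polar basis itself.

The proof replaces pointwise estimates by Galois conjugation. If an atomic measure annihilates many harmonics, it lies on an algebraic variety with many conjugates, and Bézout's theorem limits their number.

Section 2 states the results for spheres. Section 3 provides the Galois groups needed as a tool, and Section 4 proves the main bound. Section 5 treats complex and quaternionic projective spaces.

### 1.1 Definitions and notation

Let $d\ge3$ and $\mathcal C_d=\{a\in\mathbb R^d:a_1<\dots<a_d\}$. We call $a\in\mathcal C_d$ *generic* if its *moduli* $(a_i-a_1)/(a_d-a_1)$, $1<i<d$, are algebraically independent over $\mathbb Q$. Put
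$$\Lambda_n=\{\mathbf n\in\mathbb Z_+^{d-1}:|\mathbf n|=n\},\qquad N_n=|\Lambda_n|=\binom{n+d-2}{d-2}\ge n+1 .$$

We recall the Heine–Stieltjes theory [17, §6.8]. For distinct $a_i\in\mathbb C$ and weights $\gamma_i>0$ let $A=\prod_i(z-a_i)$ and $B=A\sum_i\gamma_i/(z-a_i)$. A *Stieltjes polynomial* is a monic $y$ such that $Ay''+By'=Vy$ for some polynomial $V$. Equivalently, its zeros $\theta_p$ are simple, differ from the $a_i$, and satisfy
$$S_p:=\sum_i\frac{\gamma_i}{\theta_p-a_i}+\sum_{q\ne p}\frac2{\theta_p-\theta_q}=0 .\tag{1}$$
These equations force the zeros into the convex hull of the $a_i$.

For $a\in\mathcal C_d$ and $\mathbf n\in\Lambda_n$ there is exactly one Stieltjes polynomial $y^\gamma_{\mathbf n}$ with $n_i$ zeros in $(a_i,a_{i+1})$ for each $i$. Its zeros are the unique maximizer, with this distribution, of
$$\prod_{p,i}|\theta_p-a_i|^{\gamma_i}\prod_{p<q}|\theta_p-\theta_q|^2.\tag{2}$$
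The logarithm of (2) has negative definite Hessian, so the zeros are real analytic in $a$. Set
$$Q^\gamma_{\mathbf n}(t)=\prod_{p=1}^n\sum_{i=1}^d\frac{t_i}{\theta_p-a_i}.$$

For $\epsilon\in\{0,1\}^d$ take $\gamma_i=\epsilon_i+\frac12$. The *sphero-conal harmonics* of *parity* $\epsilon$ are
$$Y_{\epsilon,\mathbf n}(x)=x^\epsilon\,Q^\gamma_{\mathbf n}(x_1^2,\dots,x_d^2).$$
Those with $2|\mathbf n|+|\epsilon|=k$ form an orthogonal basis of the space $H_k$ of spherical harmonics of degree $k$ [18, Theorem 3]. Up to constant factors, they depend only on the moduli of $a$.

They are joint eigenfunctions of the operators
$$R_i=\sum_{j\ne i}\frac{(x_i\partial_j-x_j\partial_i)^2}{a_i-a_j};$$
see [9]. Explicitly, differentiation and (1) give, with $y=y^\gamma_{\mathbf n}$,
$$R_iY_{\epsilon,\mathbf n}=-\Big(4\gamma_i\frac{y'(a_i)}{y(a_i)}+\sum_{j\ne i}\frac{(\epsilon_i+\epsilon_j)^2}{a_i-a_j}\Big)Y_{\epsilon,\mathbf n}.\tag{3}$$
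For fixed $\epsilon$ these eigenvalues determine the values $V(a_i)$, hence $V$, hence $y$. So the $R_i$ distinguish harmonics of the same parity.

We study the kernels
$$K(\xi,\zeta)=\sum_{\epsilon,\mathbf n}b_{\epsilon,\mathbf n}Y_{\epsilon,\mathbf n}(\xi)Y_{\epsilon,\mathbf n}(\zeta),\qquad b_{\epsilon,\mathbf n}\ge0,\tag{4}$$
where the series converges for $\xi=\zeta$, and therefore absolutely everywhere. We write $\mathcal F_\epsilon=\{\mathbf n:b_{\epsilon,\mathbf n}>0\}$.

**Definition 1.1.** The kernel $K$ is *strictly positive definite of order $r$* if the matrix $(K(\xi,\zeta))_{\xi,\zeta\in\Xi}$ is positive definite for every set $\Xi$ of at most $r$ points. It is *strictly positive definite* if this holds for all $r$.

A *measure* will always be a finite sum $\mu=\sum c_\xi\delta_\xi$ with complex masses. Its part of parity $\epsilon$ is
$$\mu_\epsilon=2^{-d}\sum_{s\in\{\pm1\}^d}s^\epsilon\,s_*\mu ,$$
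where $s$ acts by changing the signs of coordinates. Then $\mu=\sum_\epsilon\mu_\epsilon$. The measure $\mu_\epsilon$ agrees with $\mu$ on harmonics of parity $\epsilon$ and annihilates the others.

## 2 The characterization of strict positive definiteness

**Theorem 2.1.** *Let $d\ge3$ and let $a$ be generic. A kernel (4) is strictly positive definite on $\mathbb S^{d-1}$ if and only if $\mathcal F_\epsilon$ is infinite for every $\epsilon$. The same holds on the real projective space $\mathbb S^{d-1}/\{\pm1\}$, with $\epsilon$ restricted to even $|\epsilon|$.*

It is a consequence of the following bound, proved in Section 4.

**Theorem 2.2.** *For $d\ge3$ there is a constant $C_d$ with the following property. Let $a$ be generic, and let $\mu$ be a measure on $\mathbb S^{d-1}$ with at most $r$ atoms and $\mu_\epsilon\ne0$. Then $\mu$ annihilates at most $4dr$ of all the harmonics $Y_{\epsilon,\mathbf n}$ of degree at least $C_dr^2$.*

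*Proof of Theorem 2.1.* For $\mu=\sum c_\xi\delta_\xi$ we have, as in [7, Theorem 2.1],
$$\sum_{\xi,\zeta}c_\xi\overline{c_\zeta}K(\xi,\zeta)=\sum_{\epsilon,\mathbf n}b_{\epsilon,\mathbf n}|\mu(Y_{\epsilon,\mathbf n})|^2.\tag{5}$$
If $\mu\ne0$, then some $\mu_\epsilon\ne0$. If $\mathcal F_\epsilon$ is infinite, Theorem 2.2 shows that (5) is positive.

Conversely, let $\mathcal F_\epsilon$ be finite. Any $|\mathcal F_\epsilon|+1$ points with positive coordinates carry a measure $\mu\neq0$ that annihilates $Y_{\epsilon,\mathbf n}$ for all $\mathbf n\in\mathcal F_\epsilon$. Then $\mu_\epsilon\ne0$, and (5) vanishes for $\mu_\epsilon$.

Measures on the projective space correspond to measures on the sphere with $\mu_\epsilon=0$ for odd $|\epsilon|$, so the same proof applies there. ∎

**Corollary 2.3.** *Suppose that each $\mathcal F_\epsilon$ contains more than $4dr$ indices with $2|\mathbf n|+|\epsilon|\ge C_dr^2$. Then (4) is strictly positive definite of order $r$ for every generic $a$. For fixed $r$ and fixed sets $\mathcal F_\epsilon$, the parameters $a$ for which this fails lie in an algebraic hypersurface. For $d=3$ they correspond to finitely many moduli.*

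*Proof.* The first claim follows from (5) and Theorem 2.2. For the others we may shrink the $\mathcal F_\epsilon$ to finite sets. By the Tarski–Seidenberg theorem, the failing moduli then form a semialgebraic set. It contains no generic point, so its interior is empty. ∎

The linear growth in Theorem 2.2 is optimal, since $r$ atoms can annihilate any $r-1$ prescribed harmonics. A degree threshold growing with $r$ is also needed for a linear bound. Indeed, $2k+2$ points of a great circle in the positive orthant carry a nonzero measure that annihilates all harmonics of degree at most $k$.

**Example 2.4.** Let $a=(-1,0,1)$. By uniqueness, the zeros belonging to $Y_{0,(m,m)}$ are symmetric about $0$, so this harmonic is invariant under $x_1\leftrightarrow x_3$. Take $\mathcal F_0=\{(m,m):m\ge0\}$ and $\mathcal F_\epsilon=\mathbb Z_+^2$ for $\epsilon\neq0$. All these sets are infinite, yet (5) vanishes for $(\delta_{e_1}-\delta_{e_3})_0$. Thus Theorem 2.1 does not hold for every $a$.

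## 3 The algebraic approach

From now on $a$ is generic. After an affine change, which preserves the moduli, we may assume that $a_1,\dots,a_d$ are algebraically independent. All weights $\gamma_i$ are positive rationals.

The group $\Gamma=\operatorname{Aut}(\mathbb C/\mathbb Q(a))$ permutes the Stieltjes polynomials of degree $n$. Let $G^\gamma_n\subset\operatorname{Sym}(\Lambda_n)$ be the resulting Galois group.

Consider a polynomial relation over $\mathbb Q$ between $a$ and the coefficients of finitely many $y^\gamma_{\mathbf n}$. If it holds at our point $a$, it holds throughout $\mathcal C_d$. Indeed, the set where it holds is semialgebraic over $\mathbb Q$ and contains $a$, so it has interior, and the coefficients are analytic. In particular, $G^\gamma_n$ does not depend on the choice of $a$.

We only need these groups for large $n$, and we include full proofs. For the Lamé weights, Lemma 3.1 is due to Eremenko, Gabrielov, Mondello and Panov [6, Theorem 1.2]. Rybnikov [16] and White [19] study the monodromy of Bethe vectors by letting singular points collide, as we do in Lemma 3.4.

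We begin with $d=3$ and $n\ge1$, and move the singular points to $0,\kappa,1$. With $g=\gamma_1+\gamma_2+\gamma_3$, the Stieltjes polynomials of degree $n$ are the monic eigenvectors of
$$T=-A\partial^2-B\partial+n(n-1+g)z$$
on polynomials of degree at most $n$. We have
$$Tz^j=(n-j)(n+j-1+g)z^{j+1}+(\lambda_j+\kappa\lambda_j')z^j-\kappa j(j-1+\gamma_1)z^{j-1},\tag{6}$$
where
$$\lambda_j=j(j-1+\gamma_1+\gamma_2),\qquad \lambda'_j=j(j-1+\gamma_1+\gamma_3).$$
Let $F(\kappa,E)=\det(E-T)$, a polynomial of total degree $n+1$. Then $G_n^\gamma$ is the Galois group of $F$ over $\mathbb Q(\kappa)$. Regarding $\kappa$ as a complex variable, we see that it contains the monodromy group of the roots $E(\kappa)$.

**Lemma 3.1.** *The projective plane curve $X$ defined by $F=0$ is smooth, and hence irreducible.*

*Proof.* Over $\kappa=0$ and $\kappa=\infty$ the curve has $n+1$ distinct points, given by the $\lambda_j$ and the $\lambda_j'$. For $\kappa=1$, the operator $T$ is triangular in the basis $(z-1)^j$, with the distinct eigenvalues $n(n-1+g)-j(j-1+\gamma_2+\gamma_3)$. So $F$ is squarefree, and $X$ is smooth over these three values.

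Let $\kappa\ne0,1$. By (6), the coefficients of the monic eigenvector $y$ are polynomials in $(\kappa,E)$, and
$$E=\lambda_n+\kappa\lambda_n'-(2n-2+g)\sum_p\theta_p .\tag{7}$$
Hence $X$ is locally isomorphic to the solution set of (1) in the variables $(\kappa,\theta)$. It suffices to show that the differentials $dS_p$ are independent.

Suppose $\sum_p u_p\,dS_p=0$, and put
$$f=\sum_p\frac{u_p}{(z-\theta_p)^2},\qquad \Psi=f'+\Big(\frac BA+\frac{2y'}y\Big)f .$$
The $d\kappa$ component gives $f(\kappa)=0$, so $\Psi$ is regular at $\kappa$. At $\theta_p$ the triple pole of $\Psi$ cancels. The double pole has coefficient $u_pS_p=0$, and the residue is $\sum_qu_q\,\partial S_q/\partial\theta_p=0$.

Thus $\Psi$ has at most simple poles at $0$ and $1$, and no others. It is $O(z^{-3})$ at infinity, so $\Psi=0$. If $f$ vanished at $\kappa$ to finite order $m$, the leading term of $\Psi$ there would give $m+\gamma_2=0$. Therefore $f=0$ and $u=0$. ∎

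**Lemma 3.2.** *For $d=3$ and $n\ge1$, the group $G^\gamma_n$ is primitive.*

*Proof.* The monodromy group is transitive by Lemma 3.1. If it is imprimitive, there is a field $L$ strictly between $\mathbb C(\kappa)$ and $\mathbb C(X)$. Let $w^e+c_1w^{e-1}+\dots+c_e$ be the minimal polynomial of $E$ over $L$, where $2\le e<n+1$.

Its roots are roots of $F$. Hence $c_i$ is integral over $\mathbb C[\kappa]$, and $c_i/\kappa^i$ is integral over $\mathbb C[1/\kappa]$. As $X$ is smooth, $c_i$ defines a section of $\mathcal O_X(i)$. On a plane curve every such section comes from a form of degree $i$, so $c_i=P_i(\kappa,E)$ with $\deg P_i\le i$.

For $i<e$, the polynomial $P_i(\kappa,w)-c_i\in L[w]$ has degree less than $e$ and vanishes at $E$. It is therefore zero, and $c_i\in\mathbb C[\kappa]$. So the conjugates of the minimal polynomial, whose product is $F$, differ only in their constant terms. Setting $\kappa=0$ gives
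$$\prod_{j=0}^n(w-\lambda_j)=\prod_\nu\big(p(w)-v_\nu\big),$$
with at least two factors on the right, where $p$ is monic of degree $e$ and $p(0)=0$.

Every factor has $e$ distinct real roots. Thus $p$ is real, the $v_\nu$ are real and distinct, and each of the $e$ intervals of monotonicity of $p$ contains one root of each factor. Take two neighbouring values $v_1<v_2$. In each interval, the roots of $p-v_1$ and $p-v_2$ are consecutive among the $\lambda_j$, and their order alternates from one interval to the next.

The difference of the two sums of roots is therefore an alternating sum of gaps $\lambda_{j+1}-\lambda_j=2j+\gamma_1+\gamma_2$. These gaps are positive and strictly increasing, so the difference is nonzero. But $e\ge2$, so both sums of roots are given by the same coefficient of $p$. This is a contradiction. ∎

The next proof uses two known theorems.

* **Jordan** [5, §3.3]. Fix $m$. A primitive group of sufficiently large degree contains the alternating group if some nonidentity element moves at most $m$ points.
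* **The Lax conjecture** [10, 12]. Let a real ternary form in $(E,u,v)$ take the value $1$ at $(1,0,0)$ and have only real roots $E$ for all real $u,v$. Then it equals $\det(E-uM_0-vM_1)$ for some real symmetric matrices $M_0,M_1$.

**Lemma 3.3.** *For $d=3$, fixed $\gamma$ and all large $n$, the group $G^\gamma_n$ contains $\operatorname{Alt}(\Lambda_n)$.*

*Proof.* For real $\kappa\neq0,1$ the zeros $\theta_p$ are real, so by (7) the roots of $F$ are real. By continuity, the homogenization of $F$ satisfies the hypothesis of the Lax conjecture. Hence $F=\det(E-M_0-\kappa M_1)$, where $M_0,M_1$ are real symmetric with eigenvalues $\lambda_j$ and $\lambda'_j$. In particular $\|M_1\|=\lambda_n'\sim n^2$.

Put $h=\gamma_1+\gamma_2$ and $\eta=\gamma_1\gamma_2/(h^3(h+1))$, and fix an integer $J>2/\eta$. Let $E_j$ be the branch with $E_j(0)=\lambda_j$. In the disc $|\kappa|<J/\lambda_n'$, every root lies within $J$ of some $\lambda_j$. For $j>J$ the gaps next to $\lambda_j$ exceed $2J$, so $E_j$ is single valued there. Every loop in the disc therefore moves at most $J+1$ branches.

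We claim that some such loop moves $E_0$. The continued fraction of the tridiagonal matrix (6) gives
$$E_0=\frac{\kappa\pi_0}{\lambda_1+\kappa\lambda_1'-E_0+\kappa\pi_1/\lambda_2+O(\kappa^2)},$$
where $\pi_0=\gamma_1n(n-1+g)$ and $\pi_1=2(1+\gamma_1)(n-1)(n+g)$. So the coefficient of $\kappa^2$ in $E_0$ is
$$\frac{\pi_0}{\lambda_1^2}\Big(\frac{\pi_0}{\lambda_1}-\lambda_1'-\frac{\pi_1}{\lambda_2}\Big)\sim-\eta n^4\qquad(n\to\infty).$$
If no loop moved $E_0$, it would be holomorphic in the disc, with $|\operatorname{Im}E_0|\le J$. That coefficient would then have modulus at most $2J(\lambda_n'/J)^2\sim2n^4/J$, which is false for large $n$.

Lemma 3.2 and Jordan's theorem finish the proof. ∎

Now let $d\ge3$ be arbitrary and $1\le i<j\le d-1$. An *$(i,j)$-line* is a subset of $\Lambda_n$ obtained by fixing all entries other than $n_i,n_j$. The *long* line, where these other entries vanish, has $n+1$ points. Every other line has at most $n$ points. Let $G^{ij}\subset G_n^\gamma$ be the subgroup that maps each $(i,j)$-line to itself.

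**Lemma 3.4.** *On an $(i,j)$-line with $m+1$ points, $G^{ij}$ induces a group containing $G^{\gamma^*}_m$ for some $\gamma^*\in\mathbb Q_{>0}^3$. For the long line, $\gamma^*$ does not depend on $n$.*

*Proof.* Assume $d\ge4$. Take finitely many pairs $(\gamma,n)$. Let $\mathcal R$ be the ring generated over $\mathbb Q[a]$ by the coefficients of all their Stieltjes polynomials. As noted above, $\mathcal R$ may be viewed as a ring of functions on $\mathcal C_d$.

*The ring $\mathcal R$ is integral over $\mathbb Q[a]$.* Fix one coefficient of $y^\gamma_{\mathbf n}$. Its elementary symmetric functions over $\mathbf n\in\Lambda_n$ lie in $\mathbb Q(a)$. Automorphisms of $\mathbb C$ carry $a$ to any algebraically independent complex tuple, and carry Stieltjes polynomials to Stieltjes polynomials. By the convex hull property, these rational functions are bounded on a dense subset of each ball in $\mathbb C^d$. Hence they are polynomials. It follows also that $\mathcal R^\Gamma=\mathbb Q[a]$.

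*Collapsing one interval.* Let $a_l,a_{l+1}$ tend to a common limit $a'_l$, so that $a$ degenerates to an algebraically independent tuple $a'\in\mathcal C_{d-1}$. Then
$$y^\gamma_{\mathbf n}\longrightarrow(z-a'_l)^{n_l}\,y^{\gamma'}_{\mathbf n'} .\tag{8}$$
Here $\mathbf n'$ omits $n_l$, and $\gamma'$ replaces $\gamma_l,\gamma_{l+1}$ by $\gamma_l+\gamma_{l+1}+2n_l$. To see this, freeze the $n_l$ zeros in the shrinking interval. The remaining zeros maximize the product of those factors of (2) that involve them. This product converges uniformly on bounded sets to (2) for $(a',\gamma')$, whose maximizer is unique.

*Lifting automorphisms.* The limit defines a homomorphism $\varphi:\mathcal R\to\mathbb R$. When a finite group acts on a ring, the stabilizer of a prime ideal surjects onto the automorphism group of the residue field extension over the ring of invariants [2, Ch. V, §2, Theorem 2]. Apply this to $\ker\varphi$. For every $\tau\in\operatorname{Aut}(\mathbb C/\mathbb Q(a'))$ we get $\sigma\in\Gamma$ with $\varphi\sigma=\tau\varphi$ on $\mathcal R$. By (8), in each of our families $\sigma$ fixes the entry $n_l$ and acts on $\mathbf n'$ as $\tau$ does for the weight $\gamma'$.

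Now collapse, one after another, all intervals except the $i$th and the $j$th. This proves the first claim. On the long line all collapsed entries are zero, so $\gamma^*$ consists of three sums of the original weights. ∎

**Proposition 3.5.** *For $d\ge3$ and $\gamma\in\mathbb Q_{>0}^d$ there is $n_0\ge4$ with the following properties.*

1. *For every finite set $I$ of integers $n\ge n_0$, the image of $\Gamma$ in $\prod_{n\in I}\operatorname{Sym}(\Lambda_n)$ contains $\prod_{n\in I}\operatorname{Alt}(\Lambda_n)$.*
2. *Distinct Stieltjes polynomials of the same degree $n\ge n_0$ are coprime.*

*Proof.* Let $n$ be large. By Lemmas 3.3 and 3.4, $G^{ij}$ induces $\operatorname{Alt}_{n+1}$ or $\operatorname{Sym}_{n+1}$ on the long line. A subgroup of a product of symmetric groups of degree at most $n$ has no composition factor $\operatorname{Alt}_{n+1}$. So the kernel of the action on the other lines is nontrivial. This kernel is normal and acts faithfully on the long line, so it contains the alternating group of that line.

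Call two indices equivalent if they are joined by a chain of overlapping supports of $3$-cycles in $G^\gamma_n$. This relation is $G_n^\gamma$-invariant. By the previous paragraph, all indices with at most two nonzero entries are equivalent.

We continue by induction on the number of nonzero entries. If $n_i,n_j>0$, the $(i,j)$-line through $\mathbf n$ has two distinct endpoints with fewer nonzero entries, and these are equivalent. The action on the line is primitive by Lemmas 3.2 and 3.4, so the whole line lies in their class. Thus there is a single class, and the $3$-cycles generate $\operatorname{Alt}(\Lambda_n)$.

The commutator subgroup of the joint image of $\Gamma$ is now a subdirect product of the groups $\operatorname{Alt}(\Lambda_n)$, $n\in I$. They are simple and pairwise nonisomorphic, so it is the full product. This proves the first claim.

By double transitivity, any two distinct indices are conjugate to $(n,0,\dots,0)$ and $(0,n,0,\dots,0)$. The polynomials with these indices have their zeros in disjoint intervals. This proves the second claim. ∎

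## 4 The algebraic approach on the sphere

Fix $\epsilon$, and choose $n_0$ valid for all $2^d$ parities. We first show that a measure has many nonzero coefficients in each large degree. The last step of the proof is the Wronskian argument familiar from Waring's problem for polynomials [15].

**Lemma 4.1.** *Let $a$ be generic, let $\mu$ have at most $r$ atoms, and let $\mu_\epsilon\ne0$. Put $\rho=2^{d-1}r$ and $k=2n+|\epsilon|$. Suppose that*
$$n\ge n_0,\qquad N_n\ge M+d,\qquad k>\rho(2M+\rho).$$
*Then $\mu(Y_{\epsilon,\mathbf n})\ne0$ for more than $M$ indices $\mathbf n\in\Lambda_n$.*

*Proof.* Choose one point $\xi_\nu$ from each antipodal pair of atoms of $\mu_\epsilon$. There are at most $\rho$ of them. Since $k\equiv|\epsilon|\pmod 2$,
$$\mu_\epsilon(f)=\sum_\nu c_\nu f(\xi_\nu)\qquad(f\in H_k)$$
with all $c_\nu\ne0$. Also $\xi_\nu^\epsilon\neq0$, because a measure that is odd in $x_i$ has no atom on $x_i=0$.

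The function $\theta\mapsto\sum_i(\xi_1)_i^2/(\theta-a_i)$ has at most $d-1$ zeros. By Proposition 3.5(2), at most $d-1$ of the harmonics $Y_{\epsilon,\mathbf n}$, $\mathbf n\in\Lambda_n$, vanish at $\xi_1$.

Suppose that the lemma fails. Then one of these harmonics, say $Y^*$, satisfies $\mu(Y^*)=0$ and $Y^*(\xi_1)\ne0$. For each harmonic $Y$ among them with $\mu(Y)\ne0$, use (3) to choose an operator $R_i-\lambda$ that annihilates $Y$ but not $Y^*$. The product $P$ of these operators has order at most $2M$, and
$$\sum_\nu c_\nu(Pf)(\xi_\nu)=0\quad(f\in H_k),\qquad (PY^*)(\xi_1)\ne0 .\tag{9}$$

The functions $f_w(x)=(x\cdot w)^k$, with $w\in\mathbb C^d$ and $w\cdot w=0$, span $H_k$. We have
$$(Pf_w)(\xi_\nu)=(\xi_\nu\cdot w)^{k-2M}p_\nu(w)$$
for forms $p_\nu$ of degree $2M$. By (9), this is nonzero for $\nu=1$ and some null vector $w^0$.

Take a real three-dimensional subspace $U$ containing $\operatorname{Re}w^0$ and $\operatorname{Im}w^0$. After a small rotation of $U$ and $w^0$, the projections of the $\xi_\nu$ to $U$ are nonzero and pairwise nonproportional. Parametrize the conic of null lines in $U\otimes\mathbb C$ by a quadratic vector polynomial $w(\tau)$, chosen so that each $q_\nu(\tau)=\xi_\nu\cdot w(\tau)$ has degree exactly two.

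The $q_\nu$ are pairwise coprime. Indeed, a vector of $U\otimes\mathbb C$ orthogonal to two independent real vectors of $U$ is proportional to a real vector, so it cannot be a nonzero null vector.

The polynomials $g_\nu=q_\nu^{k-2M}\,p_\nu(w(\tau))$ have degree at most $2k$. They satisfy $\sum c_\nu g_\nu=0$ and $g_1\ne0$. Among the nonzero ones take a minimal linearly dependent family, with $m$ members, so that $2\le m\le\rho$.

The Wronskians of any $m-1$ members are nonzero and proportional to each other. Their degree is at most $2k(m-1)$. They are divisible by $q_\nu^{k-2M-m+2}$ for each of the $m$ members. Hence
$$2m(k-2M-m+2)\le2k(m-1).$$
This says $k\le m(2M+m-2)$, contrary to the hypothesis. ∎

*Proof of Theorem 2.2.* Put $M=4dr+1$. Choose $C_d$ so large that $2n+|\epsilon|\ge C_dr^2$ implies $N_n\ge M^2$ and the hypotheses of Lemma 4.1. Suppose that $\mu$ annihilates harmonics of such degrees with $M$ distinct indices $\mathbf n^1,\dots,\mathbf n^M$. Order them so that the numbers $D_i=N_{|\mathbf n^i|}$ are nondecreasing.

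*A chain of varieties.* Let $Z_0\cong\mathbb C^{dr}$ be the affine space of tuples $(c_\nu,t_\nu)_{\nu=1}^r$, where $c_\nu\in\mathbb C$ and $t_\nu\in\mathbb C^d$ has coordinate sum $1$. On $Z_0$ consider
$$f_{\mathbf n}=\sum_{\nu=1}^rc_\nu Q^\gamma_{\mathbf n}(t_\nu).$$
This polynomial has degree at most $|\mathbf n|+1\le N_{|\mathbf n|}$, and $\sigma f_{\mathbf n}=f_{\sigma\mathbf n}$ for $\sigma\in\Gamma$.

The measure $\mu$ defines a point $\mathbf p\in Z_0$: an atom $\xi$ of mass $c$ contributes the pair $(c\,\xi^\epsilon,(\xi_1^2,\dots,\xi_d^2))$, and we add zero masses if necessary. Then $f_{\mathbf n}(\mathbf p)=\mu(Y_{\epsilon,\mathbf n})$.

For $i=1,\dots,M$, choose an irreducible component $Z_i$ of $Z_{i-1}\cap\{f_{\mathbf n^i}=0\}$ that contains $\mathbf p$. Put $\chi_i=1$ if $Z_i\ne Z_{i-1}$, and $\chi_i=0$ otherwise. The dimension drops whenever $\chi_i=1$, so
$$\sum_{i=1}^M\chi_i\le dr.\tag{10}$$
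Let $\Omega_j$ be the number of distinct varieties $\sigma Z_j$, $\sigma\in\Gamma$.

*An upper bound for $\Omega_j$.* Each $\sigma Z_j$ arises from $Z_0$ by proper intersections with the hypersurfaces $f_{\sigma\mathbf n^i}=0$, for those $i\le j$ with $\chi_i=1$, a component being chosen after each. There are at most $D_i$ possibilities for the $i$th hypersurface, and its degree is at most $D_i$. For a fixed sequence of hypersurfaces, Bézout's inequality [13, Ch. 5] bounds the total degree of all possible end results by the product of the degrees. Hence
$$\Omega_j\le\prod_{i\le j}D_i^{2\chi_i}.\tag{11}$$

*A lower bound for $\Omega_j$.* Let $m_n$ be the number of $i\le j$ with $|\mathbf n^i|=n$. For $m_n>0$ put
$$\Sigma_n=\{\mathbf n\in\Lambda_n:f_{\mathbf n}\text{ vanishes on }Z_j\}.$$
By construction $|\Sigma_n|\ge m_n$. Since $\mathbf p\in Z_j$, Lemma 4.1 gives $|\Sigma_n|<N_n-M\le N_n-m_n$.

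The variety $\sigma Z_j$ determines all the sets $\sigma\Sigma_n$. By Proposition 3.5(1), these run independently through all subsets of the respective sizes. Using $N_n\ge M^2$, we obtain
$$\Omega_j\ge\prod_n\binom{N_n}{|\Sigma_n|}\ge\prod_n\binom{N_n}{m_n}\ge\prod_n\Big(\frac{N_n}M\Big)^{m_n}\ge\prod_{i\le j}D_i^{1/2}.\tag{12}$$

*Comparison.* Put $x_i=\log D_i$. By (11) and (12),
$$W_j:=\sum_{i\le j}(4\chi_i-1)x_i\ge0\qquad\text{for every } j.$$
The $x_i$ are positive and nondecreasing, so summation by parts gives
$$\sum_{i=1}^M(4\chi_i-1)=\frac{W_M}{x_M}+\sum_{j<M}W_j\Big(\frac1{x_j}-\frac1{x_{j+1}}\Big)\ge0 .$$
Together with (10), this yields $M\le4dr$, a contradiction. ∎

## 5 Complex and quaternionic projective spaces

Let $\mathbb K$ be $\mathbb C$ or $\mathbb H$, of real dimension $\delta$, and let $\mathbb M$ be the space of lines in $\mathbb K^d$. Functions on $\mathbb M$ are functions on the unit sphere of $\mathbb K^d$ that are invariant under right multiplication by unit scalars.

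For $\ell\in\mathbb Z_+^d$, consider the invariant polynomials that are harmonic and homogeneous of degree $\ell_i$ in each variable $x_i\in\mathbb K$. Choose a basis $\mathcal B_\ell$ of them that is orthogonal on $(\mathbb S^{\delta-1})^d$. For $h\in\mathcal B_\ell$ put
$$\gamma_i=\ell_i+\delta/2,\qquad t(x)=(|x_1|^2,\dots,|x_d|^2),\qquad Y_{h,\mathbf n}(x)=h(x)\,Q^\gamma_{\mathbf n}(t(x)).$$

The Euclidean Laplacian of $h\,Q(t)$ is $4h\,\mathcal D_\gamma Q$, where $\mathcal D_\gamma=\sum_i(t_i\partial_i^2+\gamma_i\partial_i)$. By [18, Theorems 3 and 4], the $Q^\gamma_{\mathbf n}$, $\mathbf n\in\Lambda_n$, are a basis of the forms of degree $n$ annihilated by $\mathcal D_\gamma$. Taken over all $n$, they are a complete orthogonal system on the simplex for the weight $\prod t_i^{\gamma_i-1}$. Consequently the $Y_{h,\mathbf n}$ form an orthogonal Laplace eigenbasis of $L^2(\mathbb M)$.

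**Theorem 5.1.** *Let $d\ge3$ and let $a$ be generic. A pointwise convergent kernel*
$$K(\xi,\zeta)=\sum_{h,\mathbf n}b_{h,\mathbf n}Y_{h,\mathbf n}(\xi)\overline{Y_{h,\mathbf n}(\zeta)},\qquad b_{h,\mathbf n}\ge0,$$
*is strictly positive definite on $\mathbb M$ if, for each $h$, infinitely many $b_{h,\mathbf n}$ are positive.*

*Proof.* Let $\mu$ annihilate all basis functions with positive coefficient. Fix $h$, and let $\nu$ be the image of $h\mu$ under $t$. It suffices to prove $\nu=0$ for every $h$, since then $\mu$ annihilates all eigenfunctions and must vanish.

The atoms and masses of $\nu$ generate a finitely generated extension $L$ of $\mathbb Q(a)$. The algebraic closure of $\mathbb Q(a)$ in $L$ has finite degree. So $\operatorname{Aut}(\mathbb C/L)$ induces a subgroup of $G^\gamma_n$ whose index is bounded independently of $n$. By Proposition 3.5, this subgroup is transitive for large $n$. Hence, for infinitely many $n$, the measure $\nu$ annihilates *all* $Q^\gamma_{\mathbf n}$ with $\mathbf n\in\Lambda_n$.

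For a null vector $w\in\mathbb C^d$ put
$$\Phi_n(t)=\int_{[-1,1]^d}\Big(\sum_iw_i\sqrt{t_i}\,u_i\Big)^{2n}\prod_i(1-u_i^2)^{\gamma_i-3/2}\,du .$$
Up to a constant, this is the average over $\prod_iO(2\gamma_i)$ of a harmonic polynomial on $\bigoplus_i\mathbb R^{2\gamma_i}$. So $\mathcal D_\gamma\Phi_n=0$, and $\nu(\Phi_n)=0$ for infinitely many $n$.

Suppose $\nu\ne0$. Consider the finitely many unit vectors $v=(\pm\sqrt{t_i})_i$, where $t$ runs through the atoms of $\nu$. We can choose $w$ so that the numbers $|v\cdot w|$ are nonzero and coincide only for antipodal vectors. Indeed, when $(\operatorname{Re}w,\operatorname{Im}w)$ is an orthonormal pair, $|v\cdot w|$ is the length of the projection of $v$ to its span. Each unwanted equality therefore defines a proper analytic subset of the connected manifold of such pairs.

Fix an atom $t$, and integrate out the variables with $t_i=0$. On the remaining cube, the modulus of the linear form attains its maximum $m(t)$ only at two opposite vertices, which contribute equally. Near one of them the form is a constant times $1-\sum\beta_is_i$, where $s_i\ge0$ are the distances along the edges. Strict maximality gives $|1-\beta_i|<1$, so $\operatorname{Re}\beta_i>0$. Rescaling $s$ by $1/n$ and using dominated convergence, we get
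$$|\Phi_n(t)|\sim C(t)\,m(t)^{2n}\,n^{-\sum_{t_i>0}(\gamma_i-1/2)} .$$
Here $C(t)>0$, because the limit is a product of the nonzero integrals $\int_0^\infty s^{\gamma_i-3/2}e^{-2\beta_is}\,ds$ and a positive constant.

The numbers $m(t)$ are distinct for distinct atoms. So one atom dominates, and $\nu(\Phi_n)\ne0$ for all large $n$. This is a contradiction. ∎

We do not claim a converse to Theorem 5.1, and we do not treat the Cayley plane. On $\mathbb S^2$, we leave open for which algebraic moduli Theorem 2.1 holds.

## References

1. V. S. Barbosa, V. A. Menegatto, Strictly positive definite kernels on compact two-point homogeneous spaces, *Math. Inequal. Appl.* 19 (2016).
2. N. Bourbaki, *Commutative Algebra, Chapters 1–7*, Springer, 1989.
3. M. Buhmann, J. Jäger, Strict positive definiteness of convolutional and axially symmetric kernels on $d$-dimensional spheres, *J. Fourier Anal. Appl.* 28 (2022).
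4. D. Chen, V. A. Menegatto, X. Sun, A necessary and sufficient condition for strictly positive definite functions on spheres, *Proc. Amer. Math. Soc.* 131 (2003).
5. J. D. Dixon, B. Mortimer, *Permutation Groups*, Springer, 1996.
6. A. Eremenko, A. Gabrielov, G. Mondello, D. Panov, Moduli spaces for Lamé functions and Abelian differentials of the second kind, arXiv:2006.16837.
7. J. C. Guella, J. Jäger, Strictly positive definite non-isotropic kernels on two-point homogeneous manifolds: The asymptotic approach, arXiv:2205.07396.
8. J. C. Guella, J. Jäger, Strictly positive definite kernels on compact Riemannian manifolds, arXiv:2301.08122.
9. J. Harnad, P. Winternitz, Hyperspherical harmonics, separation of variables and the Bethe ansatz, arXiv:hep-th/9405085.
10. J. W. Helton, V. Vinnikov, Linear matrix inequality representation of sets, *Comm. Pure Appl. Math.* 60 (2007).
11. J. Jäger, Strictly positive definite kernels on the 2-sphere: beyond radial symmetry, arXiv:2005.02798.
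12. A. S. Lewis, P. A. Parrilo, M. V. Ramana, The Lax conjecture is true, *Proc. Amer. Math. Soc.* 133 (2005).
13. D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*, Springer, 1976.
14. F. J. Narcowich, Generalized Hermite interpolation and positive definite kernels on a Riemannian manifold, *J. Math. Anal. Appl.* 190 (1995).
15. D. J. Newman, M. Slater, Waring's problem for the ring of polynomials, *J. Number Theory* 11 (1979).
16. L. Rybnikov, Cactus group and monodromy of Bethe vectors, arXiv:1409.0131.
17. G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.
18. H. Volkmer, Generalized ellipsoidal and sphero-conal harmonics, *SIGMA* 2 (2006), 071.
19. N. White, The monodromy of real Bethe vectors for the Gaudin model, arXiv:1511.04740.
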